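# A Fixed Convex Problem Joined with the Trust-Region Subproblem Can Have Linearly Many Local Non-Global Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joining the trust-region subproblem in $n$ variables with a convex problem gives a hidden convex problem that may have several local non-global minimizers. In the known examples $n=2$, and more minimizers are obtained by making the convex part more complicated. We show that the convex part can be kept fixed. For a quadratic function plus the penalty $\frac{\sigma}{p}(x^Tx-\Delta)_+^{p/2}$, with any $\sigma,\Delta>0$, the maximum number of local non-global minimizers is exactly $2$ for $2<p\le3$, exactly $n+1$ for $3<p<4$, and exactly $1$ for $p\ge4$. The largest growth order of such a minimizer is exactly twice this number. The penalty is not twice differentiable when $p<4$, but polynomial data show the same behavior. For one convex quartic in two variables the maximum lies between $n+1$ and $7n+2$. For one convex quadratically constrained problem in five variables it is at least $n$. In contrast, a single convex polynomial constraint with a strongly convex polynomial objective in the convex part always gives a bound independent of $n$.

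*MSC:* 90C26, 90C46, 90C30.

## 1. Introduction

A convex problem has no local non-global minimizer. A hidden convex problem has an equivalent convex reformulation, but the equivalence concerns only global minimizers, and other local minimizers may exist. The standard example is the trust-region subproblem

$$
\min_{x\in\mathbb R^n}\{q(x):=\tfrac12x^THx+c^Tx:\ x^Tx\le\Delta\},\tag{TRS}
$$

where $\Delta>0$ and, throughout, $H$ is symmetric and not positive semidefinite. Martínez [9] showed that (TRS) has at most one local non-global minimizer. Wang and Xia [13] showed that this minimizer satisfies the second-order sufficient condition. Hsia, Sheu and Yuan [4] proved both properties for

$$
\min_{x\in\mathbb R^n}\ q(x)+\tfrac{\sigma}{p}\|x\|^p,\qquad \sigma>0,\ p>2.\tag{$p$-RS}
$$

For the generalized trust-region subproblem with jointly positive definite Hessians, the first bound on the number of local non-global minimizers was $2n+1$ [12]. Ai, Zhang and Yuan [1] later showed that there are at most two.

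Song, Xia and Liu [11] placed (TRS) and ($p$-RS) in the family

$$
\min_{x\in\mathbb R^n,\ y\in\mathbb R^m}\{q(x)+f_0(y):\ x^Tx+f_1(y)\le0,\ \ f_j(y)\le0,\ j=2,\dots,k\},\tag{TRS-C}
$$

where the $f_j$ are convex and, in their work, twice continuously differentiable. We call $(f_0,\dots,f_k)$ the *convex part*. They proved that (TRS-C) is hidden convex. For $m=k=1$ with $f_1$ affine and $f_0$ strongly convex and sufficiently smooth, they showed that a log-concavity condition gives both properties above. They also constructed instances with any prescribed number of local non-global minimizers. In that construction $n=2$, the function $f_0$ is fitted to $(H,c)$, and its number of pieces grows with the number of minimizers.

In none of these results does the dimension produce additional minimizers. This suggests two questions.

**Question 1.1.** If the convex part is fixed and simple, say given by powers or polynomials, is the number of local non-global minimizers bounded independently of $n$?

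**Question 1.2.** For such a convex part, does the objective grow away from each local non-global minimizer at an order bounded independently of $n$?

Both answers are negative. Our main example is the power penalty problem for (TRS),

$$
\min_{x\in\mathbb R^n}\ F(x):=q(x)+\tfrac{\sigma}{p}(x^Tx-\Delta)_+^{p/2},\qquad\sigma,\Delta>0,\ p>2.\tag{$p$-PEN}
$$

It lies between the two classical cases: $\Delta=0$ gives ($p$-RS), and $\sigma\to\infty$ gives (TRS). We prove that its maximum number of local non-global minimizers over all $(H,c)$ is

$$
N(n,p)=\begin{cases}2,&2<p\le3,\\ n+1,&3<p<4,\\ 1,&p\ge4,\end{cases}\tag{1}
$$

and that the largest growth order is $2N(n,p)$. The case $p\ge4$ follows from the argument of [11, Theorem 7]. To our knowledge the other two cases are new.

Formula (1) shows how far [11, Corollary 1] can be extended. That corollary gives uniqueness for $f_0(y)=y^d$, $d>1$, under the constraint $x^Tx\le y$, and it allows a shift $x^Tx\le y+b$ when $f_0$ is quadratic. For $f_0(y)=|y|^d$ and any $b>0$, uniqueness for all $(H,c)$ holds exactly when $d\ge2$. For $3/2<d<2$ there is no dimension-free bound at all.

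When $p<4$, the function $|y|^{p/2}$ has no second derivative at zero. We therefore also give two polynomial convex parts, which satisfy the smoothness assumption of [11] and admit at least $n$ local non-global minimizers for every $n$. One is a quartic in two variables. The other has only linear and convex quadratic data.

The tools are classical. We use Gaussian quadrature [2], the Rolle argument behind Descartes' rule of signs [5], and the Hankel matrices of Loewner's theory of monotone matrix functions [3, 7]. The relation between these matrices and rational approximants with real poles is explained in [6]. The additional requirement here is that exactly one pole lie to the right of the multiplier, because $H+\mu I$ must have exactly one negative eigenvalue.

Section 2 reduces local optimality to a sign change of a scalar function. Section 3 gives a general criterion for many minimizers, together with a converse. Section 4 treats ($p$-PEN), and Section 5 treats polynomial convex parts. Section 6 lists open questions.

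**Notations.** We write $t_+=\max\{t,0\}$. The eigenvalues of $H$ are $\lambda_1\le\dots\le\lambda_n$, with orthonormal eigenvectors $v_i$, and $g_i=v_i^Tc$. Thus $\lambda_1<0$. We set $\lambda_2=+\infty$ if $n=1$. On the interval $\mathcal I=(\max\{0,-\lambda_2\},-\lambda_1)$, define

$$
x(\mu)=-(H+\mu I)^{-1}c,\qquad\varphi(\mu)=\|x(\mu)\|^2=\sum_{i=1}^n\frac{g_i^2}{(\lambda_i+\mu)^2}.
$$

All $f_j$ are convex and continuously differentiable, and $Y=\{y:f_j(y)\le0,\ j\ge2\}$. A local minimizer $(x_*,y_*)$ has *growth order* $d$ if $d$ is the least exponent such that, for some $\kappa>0$, the objective at every nearby feasible point exceeds its value at $(x_*,y_*)$ by at least $\kappa\|x-x_*\|^d$.

## 2. Local Non-Global Optimality Conditions

The first lemma is contained in [11, Theorems 4 and 5] for twice continuously differentiable data. We include a proof because we need it with only one derivative.

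**Lemma 1.** *Let $k=1$ and let $(x_*,y_*)$ be a local non-global minimizer of (TRS-C). Then $g_1\ne0$, and there is $\mu\in\mathcal I$ such that $x_*=x(\mu)$, $y_*$ minimizes $f_0+\frac\mu2f_1$, and $\varphi(\mu)=-f_1(y_*)$.*

*Proof.* There is $\bar y$ with $f_1(\bar y)<0$, since otherwise $x=0$ on the feasible set and the problem is convex. Slater's condition therefore holds. The KKT conditions give $\mu\ge0$ with

$$
(H+\mu I)x_*=-c,\qquad\nabla f_0(y_*)+\tfrac\mu2\nabla f_1(y_*)=0 .
$$

The constraint is active because $q$ has no unconstrained local minimizer. If $\mu\ge-\lambda_1$, then $(x_*,y_*)$ minimizes the Lagrangian and is a global minimizer. Hence $\mu<-\lambda_1$.

Suppose $x_*=0$, so that $c=0$ and $f_1(y_*)=0$. Put $y_\epsilon=y_*+\epsilon(\bar y-y_*)$ and $u_\epsilon=-f_1(y_\epsilon)\ge-\epsilon f_1(\bar y)$. Moving to the feasible point $(\sqrt{u_\epsilon}\,v_1,y_\epsilon)$ changes the objective by $\frac12(\lambda_1+\mu)u_\epsilon+o(\epsilon)$. This is negative for small $\epsilon>0$, a contradiction.

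Thus $x_*\neq0$ is a local minimizer of (TRS) with $\Delta=\|x_*\|^2$, and $\mu$ is its unique multiplier. It is not global, since global minimizers have multiplier at least $-\lambda_1$ [10]. At a local non-global minimizer of (TRS), one has $g_1\ne0$ and $\mu>-\lambda_2$ [9, Lemmas 3.2 and 3.3], and $\mu>0$ [8, Proposition 3.5]. For $n=1$ these facts are immediate. ∎

For the converse we use the function $\psi$ of [11].

**Assumption 1.** $J\subset(0,\infty)$ is an open interval. For each $\mu\in J$, the function $f_0+\frac\mu2f_1$ has a unique minimizer $y(\mu)$ on $Y$, and $y(\cdot)$ is continuous. The function $\psi(\mu):=-f_1(y(\mu))$ is real analytic on $J$, with $\psi'>0$.

An *upcrossing* is an isolated zero at which $\varphi-\psi$ changes sign from negative to positive. Any two upcrossings are separated by another zero, so $Z$ zeros in an interval include at most $\lceil Z/2\rceil$ upcrossings. The next lemma extends the test of [11, Theorem 6] to multiple zeros.

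**Lemma 2.** *Let Assumption 1 hold and let $g_1\ne0$. Let $\mu_*\in\mathcal I\cap J$ be a zero of $\varphi-\psi$ of finite multiplicity $s$. Then $(x(\mu_*),y(\mu_*))$ is a local minimizer of (TRS-C) if and only if $\mu_*$ is an upcrossing. In that case it is strict and non-global, and its growth order is $s+1$.*

*Proof.* Use coordinates in the basis $v_1,\dots,v_n$, chosen so that $g_1>0$. Then $x_1(\mu)>0$ on $\mathcal I$. For $\mu$ near $\mu_*$, put

$$
t(\mu)=\Big(\psi(\mu)-\sum_{i\ge2}x_i(\mu)^2\Big)^{1/2}.
$$

We have $t_*:=t(\mu_*)=x_1(\mu_*)$. Moreover $t'>0$, because $\psi'>0$ and $x_i(\mu)^2$ is nonincreasing for $i\ge2$. So $t$ is an analytic local coordinate.

Let $D(\mu)=\min_Y(f_0+\frac\mu2f_1)$. This concave function has the continuous supergradient $-\psi/2$, so $D'=-\psi/2$. Define $G$ near $t_*$ by

$$
G(t(\mu))=\tfrac12(\lambda_1+\mu)t(\mu)^2+g_1t(\mu)-\tfrac12\sum_{i\ge2}\frac{g_i^2}{\lambda_i+\mu}+D(\mu).
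$$

Let $(x,y)$ be feasible with $x_1=t(\mu)$. Adding $\frac\mu2(x^Tx+f_1(y))\le0$ to the objective gives

$$
q(x)+f_0(y)\ge G(x_1)+\tfrac12\sum_{i\ge2}(\lambda_i+\mu)(x_i-x_i(\mu))^2+\big[f_0(y)+\tfrac\mu2f_1(y)-D(\mu)\big].\tag{2}
$$

The last two terms are nonnegative. They both vanish only at the point $(t(\mu),x_2(\mu),\dots,x_n(\mu),y(\mu))$. These points form a continuous feasible curve on which the objective equals $G$. Hence our point is a (strict) local minimizer exactly when $t_*$ is a (strict) local minimizer of $G$.

When we differentiate $G(t(\mu))$, the terms without $t'(\mu)$ sum to $\frac12(t^2+\sum_{i\ge2}x_i(\mu)^2-\psi)=0$. Therefore

$$
G'(t(\mu))=(\lambda_1+\mu)t(\mu)+g_1=\frac{-(\lambda_1+\mu)}{x_1(\mu)+t(\mu)}\,\big(\varphi(\mu)-\psi(\mu)\big).
$$

The fraction is positive, which proves the equivalence and strictness.

At an upcrossing, $G(t)-G(t_*)$ has exact order $|t-t_*|^{s+1}$. The $x_i(\mu)$ are Lipschitz functions of $t$ near $t_*$, and $s+1\ge2$. So (2) gives growth with exponent $s+1$, and the feasible curve excludes smaller exponents. Finally, changing the sign of $x_1$ preserves feasibility and lowers the objective by $2g_1t_*>0$. ∎

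**Remark 1.** If $g_1\ne0$ and there are $d$ upcrossings in $\mathcal I\cap J$, then $\varphi-\psi$ has signs $-,+,\dots,-,+$ at $2d$ increasing points. These conditions persist under small changes of $(H,c)$. Hence all nearby data give at least $d$ strict local non-global minimizers.

We need two tools for counting zeros. First, if $g_1\ne0$, then

$$
hh''>(h')^2\quad\text{on }\mathcal I,\qquad\text{for }h=\varphi\text{ and }h=\varphi''.\tag{3}
$$

Indeed, $h$ is a positive multiple of $\sum_ig_i^2(\lambda_i+\mu)^{-\gamma}$ with $\gamma\in\{2,4\}$, and the Cauchy–Schwarz inequality gives $(h')^2\le\frac{\gamma}{\gamma+1}hh''$. The second tool is the usual inductive step in Descartes' rule.

**Lemma 3.** *Let $U$ be an open interval and $\gamma$ a positive integer. Let $h(\mu)=\int(\mu+s)^{-\gamma}d\nu(s)$ converge absolutely on $U$, where $\nu$ is a signed measure supported outside $-U$. If $-\lambda\notin U$, then $h$ has at most one more zero in $U$, counted with multiplicity, than*

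$$
\tilde h(\mu)=\int(s-\lambda)(\mu+s)^{-\gamma-1}d\nu(s).
$$

*Proof.* We have $\big((\mu+\lambda)^\gamma h\big)'=\gamma(\mu+\lambda)^{\gamma-1}\tilde h$. Apply Rolle's theorem. ∎

## 3. Number of Local Non-Global Minimizers: General Case

The construction in [11] fits $\psi$ to a given $\varphi$. We keep $\psi$ fixed and fit $\varphi$ to it. For $\mu_0\in\mathcal I$, put

$$
\xi_i=-\frac1{\lambda_i+\mu_0},\qquad w_i=g_i^2\xi_i^2.\tag{4}
$$

Then

$$
\varphi(\mu)=\sum_{i=1}^n\frac{w_i}{(1-\xi_i(\mu-\mu_0))^2},\qquad\frac{\varphi^{(j)}(\mu_0)}{(j+1)!}=\sum_{i=1}^nw_i\xi_i^j.\tag{5}
$$

The node $\xi_1$ is positive and the other nodes are negative. Conversely, take $\mu_0>0$, positive weights, and nonzero nodes of which exactly one is positive. Solving (4) gives a diagonal $H$ and a vector $c$ with $g_1\ne0$ and $\mu_0\in\mathcal I$.

Fitting $\varphi$ to $\psi$ is therefore a moment problem for the numbers

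$$
a_j=a_j(\mu_0):=\frac{\psi^{(j)}(\mu_0)}{(j+1)!}.
$$

**Lemma 4** (Gaussian quadrature; see [2, Chapter I]). *Let $b_0,\dots,b_{2n-1}$ be real numbers with $(b_{i+j})_{i,j=0}^{n-1}\succ0$. There are distinct real nodes $\xi_1,\dots,\xi_n$ and weights $w_i>0$ such that $\sum_iw_i\xi_i^j=b_j$ for $0\le j\le2n-1$.*

The matrix $(b_{i+j+1})_{i,j=0}^{n-1}$ is congruent to $\operatorname{Diag}(w_i\xi_i)$ through a Vandermonde matrix. Its inertia therefore gives the signs of the nodes.

**Theorem 1.** *Let Assumption 1 hold, let $\mu_0\in J$, and let $n\ge1$. Suppose that*

*(a) $(a_{i+j})_{i,j=0}^{n}\succ0$;*

*(b) $(a_{i+j+1})_{i,j=0}^{n-1}$ is negative definite on a subspace of dimension $n-1$.*

*Then, for a nonempty open set of data $(H,c)$ of dimension $n$, (TRS-C) has $n$ strict local non-global minimizers with multipliers in any prescribed neighborhood of $\mu_0$. If $J$ is unbounded, the open set can be chosen so that there are at least $n+1$ strict local non-global minimizers in total.*

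*Proof.* Apply Lemma 4 to $a_0,\dots,a_{2n-1}$. Since $a_1>0$, condition (b) gives one positive node and $n-1$ negative nodes. They define data $(H,c)$ for which $\varphi-\psi$ has a zero of multiplicity at least $2n$ at $\mu_0$.

Let $\pi$ be the coefficient vector of $P(\xi)=\prod_i(\xi-\xi_i)$. The polynomial $P^2$ is monic of degree $2n$ and vanishes at the nodes. Since all lower moments agree,

$$
a_{2n}-\sum_iw_i\xi_i^{2n}=\pi^T(a_{i+j})_{i,j=0}^n\,\pi>0.
$$

Thus $(\varphi-\psi)^{(2n)}(\mu_0)<0$.

We now split this zero. Consider the divided-difference equations

$$
(\varphi-\psi)[\mu_1,\dots,\mu_j]=0,\qquad j=1,\dots,2n,\tag{6}
$$

in the unknowns $(w,\xi)$. Their left sides are smooth in $(w,\xi,\mu_1,\dots,\mu_{2n})$. When all $\mu_j$ equal $\mu_0$, they reduce, up to positive factors, to the moment equations just solved.

The Jacobian of the moment equations in $(w,\xi)$ is nonsingular. Indeed, a left null vector gives a polynomial $R$ of degree at most $2n-1$ with $R(\xi_i)=w_iR'(\xi_i)=0$ for all $i$, so $R=0$.

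By the implicit function theorem, (6) has a nearby solution for any $\mu_1<\dots<\mu_{2n}$ sufficiently close to $\mu_0$. The weights and nodes keep their signs. On a fixed neighborhood of $\mu_0$,

$$
\varphi(\mu)-\psi(\mu)=(\varphi-\psi)[\mu_1,\dots,\mu_{2n},\mu]\prod_{j=1}^{2n}(\mu-\mu_j),
$$

and the divided difference is negative by continuity. Hence $\mu_1,\mu_3,\dots,\mu_{2n-1}$ are upcrossings.

The function $\varphi-\psi$ is negative just to the right of $\mu_{2n}$. If $J$ is unbounded, it tends to $+\infty$ as $\mu\uparrow-\lambda_1$, which gives one more upcrossing. Lemma 2 and Remark 1 finish the proof. ∎

We give two situations in which a single $\psi$ satisfies (a) and (b) for every $n$. The first is a fractional power at an endpoint. Put

$$
e_j=\frac1{j+1}\binom{\alpha}{j},
$$

so that $a_j(\mu)=e_j\mu^{\alpha-j}$ when $\psi(\mu)=\mu^\alpha$. For $1<\alpha<2$ and $j\ge2$, Euler's beta integral gives

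$$
e_j=\frac{(-1)^j\,\Gamma(j-\alpha)}{\Gamma(-\alpha)\,\Gamma(j+2)}=\frac1{\Gamma(-\alpha)\Gamma(\alpha+2)}\int_0^1(-s)^j\,s^{-\alpha-1}(1-s)^{\alpha+1}\,ds.
$$

Since $\Gamma(-\alpha)>0$ in this range,

$$
(e_{i+j})_{i,j=1}^n\succ0,\qquad(e_{i+j+1})_{i,j=1}^n\prec0\qquad(1<\alpha<2,\ n\ge1).\tag{7}
$$

**Corollary 1.** *Let Assumption 1 hold with $J=(0,\infty)$, and let $b,\kappa>0$ and $1<\alpha<2$. Suppose that, as $\mu\downarrow0$,*

$$
\psi(\mu)\to b,\qquad\psi'(\mu)=O(1),\qquad\psi^{(j)}(\mu)\sim\kappa\frac{d^j}{d\mu^j}\mu^\alpha\quad\text{for each }j\ge2.
$$

*Then for every $n$ there is a nonempty open set of data for which (TRS-C) has at least $n+1$ strict local non-global minimizers.*

*Proof.* Let $S=\operatorname{Diag}(1,\mu^{1-\alpha/2},\dots,\mu^{n-\alpha/2})$. In the matrix $S\,(a_{i+j}(\mu))_{i,j=0}^n\,S$, entry $(0,1)$ is $O(\mu^{1-\alpha/2})$, and entries $(0,j)$ with $j\ge2$ are $O(\mu^{\alpha/2})$. As $\mu\downarrow0$, this matrix therefore tends to the block diagonal matrix with blocks $b$ and $\kappa(e_{i+j})_{i,j=1}^n$.

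Similarly, multiply row and column $i$ of $(a_{i+j+1}(\mu))_{i,j=1}^{n-1}$ by $\mu^{i+(1-\alpha)/2}$. The result tends to $\kappa(e_{i+j+1})_{i,j=1}^{n-1}$. By (7), conditions (a) and (b) of Theorem 1 hold for all sufficiently small $\mu_0>0$. ∎

In the second situation, $\psi$ itself has the form (5), but with infinitely many nodes. Let $\psi$ be analytic near $\mu_0$. We call $\mu_0$ a *Loewner point* if, near $\mu_0$,

$$
\psi(\mu)=\int\frac{d\nu(\xi)}{(1-\xi(\mu-\mu_0))^2},\tag{8}
$$

where $\nu$ is a finite positive measure whose support is compact, is infinite, and has at most one point in $(0,\infty)$. Identity (8) is equivalent to $a_j=\int\xi^jd\nu$ for all $j\ge0$. If $\psi'(\mu_0)\ge0$, the support has exactly one positive point $\xi_+$, since otherwise $a_1<0$.

**Corollary 2.** *Under Assumption 1, the conclusion of Theorem 1 holds for every $n$ at every Loewner point $\mu_0\in J$.*

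*Proof.* For a nonzero polynomial $P$ we have $\int P^2d\nu>0$, which gives (a). If also $P(\xi_+)=0$, then $\int\xi P^2d\nu<0$, which gives (b). ∎

Where $\psi$ is analytic, Loewner points are the only source of unboundedly many isolated zeros.

**Theorem 2.** *Let $\psi$ be real analytic near $\mu_0\in\mathbb R$, and suppose that $\mu_0$ is not a Loewner point. There are an open interval $U\ni\mu_0$ and a constant $C$ such that, for all $n$ and all $(H,c)$ with $g_1\ne0$, the function $\varphi-\psi$ has at most $C$ isolated zeros in $U\cap\mathcal I$.*

*Proof.* Suppose not. For each large $l$, choose data such that $\varphi_l-\psi$ has $2l+1$ isolated zeros in $\mathcal I_l$ within distance $1/l$ of $\mu_0$. Let $\mu_l$ be the middle one. We first show that

$$
\varphi_l^{(j)}(\mu_l)\to\psi^{(j)}(\mu_0)\qquad\text{for every }j\ge0.\tag{9}
$$

Fix $j$, let $l\ge2j+2$, and let $K_l$ be the closed interval spanned by the middle $2j+1$ zeros. Let $i\le j+1$ be odd. By Rolle's theorem, $(\varphi_l-\psi)^{(i)}$ vanishes on each side of $K_l$, within distance $1/l$ of $\mu_0$. The function $\varphi_l^{(i)}$ is increasing, because all even derivatives of $\varphi_l$ are positive. Its values on $K_l$ thus lie between two values of $\psi^{(i)}$, and they converge uniformly to $\psi^{(i)}(\mu_0)$. This proves (9) for odd $j$.

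For even $j$, the interval $K_l$ contains a zero of $(\varphi_l-\psi)^{(j)}$. Since $\varphi_l^{(j+1)}$ is uniformly bounded on $K_l$ and the length of $K_l$ tends to zero, (9) follows again.

Let $\nu_l=\sum_iw_i\delta_{\xi_i}$ be the measure given by (4) at $\mu_l$. By (5) and (9), its moments converge to the $a_j$. Bounded moments of all orders give tightness and uniform integrability of every power. So a subsequence converges weakly to a positive measure $\nu$ with moments $a_j$.

Analyticity gives $|a_j|\le C_0R^j$ for some $C_0$ and $R$, so $\nu$ has compact support and (8) holds. The support has at most one positive point. Otherwise two disjoint open subsets of $(0,\infty)$ would have positive $\nu_l$-measure for large $l$ in the subsequence, whereas $\nu_l$ has only one positive node.

Since $\mu_0$ is not a Loewner point, the support of $\nu$ is finite. Thus, near $\mu_0$,

$$
\psi(\mu)=b_0+\sum_{h=1}^r\frac{b_h}{(\mu+s_h)^2}.
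$$

Apply Lemma 3 to $(\varphi_l-\psi)''/6$, starting from $\gamma=4$ and using each $\lambda=s_h$ twice. The result is

$$
\sum_ig_i^2\prod_{h=1}^r(\lambda_i-s_h)^2\,(\mu+\lambda_i)^{-2r-4}.
$$

If some term is nonzero, this function is positive, and $\varphi_l-\psi$ has at most $2r+2$ zeros in $\mathcal I_l$ near $\mu_0$. Otherwise every pole of $\varphi_l$ is a pole of $\psi$. Then $\varphi_l-\psi$ is rational of degree at most $2r$ and has at most $2r$ isolated zeros. Both cases are impossible for large $l$. ∎

## 4. Number of Local Non-Global Minimizers: Penalty Case

Take $m=k=1$, $f_0(y)=\frac\sigma p|y|^{p/2}$ and $f_1(y)=-y-\Delta$ in (TRS-C). For fixed $x$, the only locally optimal $y$ is $(x^Tx-\Delta)_+$, which is continuous in $x$. So local and global minimizers correspond to those of ($p$-PEN). Assumption 1 holds on $J=(0,\infty)$ with

$$
\psi(\mu)=\Delta+(\mu/\sigma)^\alpha,\qquad\alpha=\frac2{p-2}.
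$$

The ranges $2<p\le3$, $3<p<4$ and $p\ge4$ correspond to $\alpha\ge2$, $1<\alpha<2$ and $0<\alpha\le1$, respectively.

**Lemma 5.** *Let $g_1\ne0$. Counted with multiplicity, the number of zeros of $\varphi-\psi$ in $\mathcal I$ is at most $2$ if $\alpha\le1$, at most $2n+1$ if $1<\alpha<2$, and at most $4$ if $\alpha\ge2$.*

*Proof.* By Rolle's theorem, it suffices to bound the number of zeros of $\varphi''-\psi''$ by $0$, $2n-1$ and $2$, respectively.

If $\alpha\le1$, then $\varphi''>0\ge\psi''$.

If $\alpha\ge2$, then $\psi''$ is a positive multiple of $\mu^{\alpha-2}$ and is log-concave. By (3), $\ln\varphi''-\ln\psi''$ has a positive second derivative, so it has at most two zeros.

Let $1<\alpha<2$. The substitution $s=\mu t$ shows that $\int_0^\infty s^{\alpha+1}(\mu+s)^{-4}ds$ is a finite positive multiple of $\mu^{\alpha-2}$. Hence, for some $C>0$,

$$
\varphi''(\mu)-\psi''(\mu)=\sum_{i=1}^n\frac{6g_i^2}{(\mu+\lambda_i)^4}-C\int_0^\infty\frac{s^{\alpha+1}}{(\mu+s)^4}\,ds.
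$$

Apply Lemma 3 on $\mathcal I$, once with $\lambda=\lambda_1$ and twice with each of $\lambda_2,\dots,\lambda_n$. These $2n-1$ steps remove the finite sum and leave

$$
-C\int_0^\infty\frac{s^{\alpha+1}(s-\lambda_1)\prod_{i=2}^n(s-\lambda_i)^2}{(\mu+s)^{2n+3}}\,ds.
$$

This is negative because $\lambda_1<0$. So $\varphi''-\psi''$ has at most $2n-1$ zeros. ∎

**Theorem 3.** *Fix $n\ge1$, $p>2$ and $\sigma,\Delta>0$, and let $N(n,p)$ be given by (1). For every $(H,c)$, problem ($p$-PEN) has at most $N(n,p)$ local non-global minimizers, and all of them are strict. For a nonempty open set of data it has exactly $N(n,p)$.*

*Proof.* By Lemma 1 we may assume $g_1\ne0$. By Lemmas 1, 2 and 5, the local non-global minimizers are strict and correspond to the upcrossings in $\mathcal I$. The bounds $2$, $2n+1$ and $4$ on the number of zeros allow at most $1$, $n+1$ and $2$ upcrossings.

For $3<p<4$, the bound is attained by Corollary 1, with $b=\Delta$ and $\kappa=\sigma^{-\alpha}$.

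For the other ranges it suffices to treat $n=1$. Indeed, appending coordinates with $\lambda_i=1$ and $g_i=0$ changes neither $\varphi$ nor $\mathcal I$, and Remark 1 then gives an open set.

If $2<p\le3$, then as $\mu\downarrow0$ the product $a_0a_2$ is positive of order $\mu^{\alpha-2}$, while $a_1^2$ has order $\mu^{2\alpha-2}$. So (a) holds with $n=1$ for small $\mu_0$, and (b) is vacuous. Theorem 1 gives two minimizers.

If $p\ge4$, take $H=-1$ and $c=\sqrt{\Delta/2}$. Then $\varphi-\psi$ is negative near $0$ and positive near $1$, so it has an upcrossing. ∎

**Example 1** (Three local non-global minimizers in the plane). Let $p=10/3$, $\sigma=1$, $\Delta=41.96001$, $H=\operatorname{Diag}(-40,1)$ and $c=(256,1)^T$. Then $\mathcal I=(0,40)$ and

$$
\varphi(\mu)-\psi(\mu)=\frac{65536}{(40-\mu)^2}+\frac1{(1+\mu)^2}-41.96001-\mu^{3/2}.
$$

The following values are rational numbers, shown rounded.

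| $\mu$ | $0$ | $1/400$ | $1/16$ | $1$ | $9$ | $16$ |
|---|---|---|---|---|---|---|
| $\varphi-\psi$ | $-10^{-5}$ | $4.2\cdot10^{-6}$ | $-1.5\cdot10^{-3}$ | $0.38$ | $-0.75$ | $7.8$ |

There are three upcrossings, the maximum for $n=2$.

We turn to Question 1.2. Every local non-global minimizer satisfies $x^Tx=\psi(\mu)>\Delta$, so $F$ is analytic near it.

**Theorem 4.** *Fix $n\ge1$, $p>2$ and $\sigma,\Delta>0$. Every local non-global minimizer of ($p$-PEN) has growth order at most $2N(n,p)$. For some $(H,c)$ there is one with growth order exactly $2N(n,p)$.*

*Proof.* An upcrossing has odd multiplicity. By Lemma 5 this multiplicity is at most $2N(n,p)-1$, and Lemma 2 gives the upper bound. For $p\ge4$, any minimizer from Theorem 3 attains it.

Let $p<4$. Put $\ell=n$ if $3<p<4$, and $\ell=1$ if $2<p\le3$. We construct an upcrossing of multiplicity $2\ell+1$ in dimension $\ell$. Coordinates can then be appended as in the proof of Theorem 3.

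Apply Lemma 4 to the reversed sequence $b_j=e_{2\ell-j}$, $0\le j\le2\ell-1$. After reversing the order of rows and columns, its two Hankel matrices are

$$
(e_{i+j})_{i,j=1}^{\ell}\qquad\text{and}\qquad(e_{i+j+1})_{i,j=0}^{\ell-1}.
$$

The first is positive definite. The second has one positive and $\ell-1$ negative eigenvalues. For $\ell=1$ these facts follow from $e_1,e_2>0$, and otherwise from $e_1>0$ and (7).

We obtain nonzero nodes $\eta_i$, exactly one of them positive, and weights $W_i>0$. Put $\xi_i=1/\eta_i$ and $w_i=W_i\eta_i^{2\ell}$. Then

$$
\sum_iw_i\xi_i^j=e_j,\qquad j=1,\dots,2\ell.
$$

Define $(H,c)$ by (4) with $\mu_0=1$, and put $\delta=\varphi(1)-1$. By (5), the function $\varphi(\mu)-\delta-\mu^\alpha$ has a zero of multiplicity at least $2\ell+1$ at $\mu=1$. Inequality (3) at this point reads $(1+\delta)\alpha(\alpha-1)>\alpha^2$, so $\delta>0$.

Choose $\tau>0$ with $(\tau/\sigma)^\alpha\delta=\Delta$. Replace $(H,c)$ by $(\tau H,\ \tau(\tau/\sigma)^{\alpha/2}c)$, and let $\hat\varphi$ be the new function $\varphi$. Then

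$$
\hat\varphi(\tau\mu)-\psi(\tau\mu)=(\tau/\sigma)^\alpha\big(\varphi(\mu)-\delta-\mu^\alpha\big).
$$

So $\hat\varphi-\psi$ has a zero of multiplicity at least $2\ell+1$ at $\tau$, for the prescribed $\sigma$ and $\Delta$.

If $3<p<4$, Lemma 5 shows that the multiplicity is exactly $2n+1$ and that there is no other zero. Since $\hat\varphi-\psi\to+\infty$ at the right end of $\mathcal I$, this zero is an upcrossing.

If $2<p\le3$, the third derivative at the zero has the sign of $w_1\xi_1^3-e_3=(e_2^2-e_1e_3)/e_1$. This is positive, because

$$
e_2^2-e_1e_3=\alpha^2(\alpha-1)\Big(\frac{\alpha-1}{36}-\frac{\alpha-2}{48}\Big)>0.
$$

So the zero is an upcrossing of multiplicity three. In both cases Lemma 2 applies. ∎

In particular, the second-order sufficient condition holds at all local non-global minimizers of ($p$-PEN), for all data, if and only if $p\ge4$.

## 5. Number of Local Non-Global Minimizers: Polynomial Case

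The fractional power in Corollary 1 belongs to $\psi$, and it can arise from smooth $f_j$. Consider

$$
\min_{x\in\mathbb R^n,\ y\in\mathbb R^2}\big\{q(x)+y_1^2(1-y_2)+(y_1^2+y_2^2)^2:\ x^Tx\le1+y_1\big\}.\tag{10}
$$

**Theorem 5.** *The quartic $f_0(y)=y_1^2(1-y_2)+(y_1^2+y_2^2)^2$ is strictly convex, and its Hessian is positive definite except at the origin. For every $n$, the maximum number of local non-global minimizers of (10) over all $(H,c)$ lies between $n+1$ and $7n+2$.*

*Proof.* Put $\rho=y_1^2+y_2^2$. We have $\nabla^2(\rho^2)\succeq4\rho I$ and $2-2y_2+4\rho\ge7/4$. Hence

$$
\nabla^2f_0(y)\succeq\begin{pmatrix}7/4&-2y_1\\-2y_1&4\rho\end{pmatrix}.
$$

The determinant on the right is at least $3\rho$, which proves the first assertion.

Here $f_1=-1-y_1$, so $y(\mu)$ is determined by

$$
4y_1(1-y_2+2\rho)=\mu,\qquad y_1^2=4y_2\rho.
$$

Substitution shows that these equations hold for

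$$
y_1=\frac{\tau^3}{4(1+\tau^2)},\qquad y_2=\frac{\tau^2}{4(1+\tau^2)},\qquad\mu=\frac{\tau^3(\tau^2+2)(\tau^2+4)}{8(1+\tau^2)^2},\qquad\tau>0.
$$

The map $\tau\mapsto\mu$ is onto $(0,\infty)$. It is one-to-one because $y(\mu)$ is unique and $\tau=y_1/y_2$. By the implicit function theorem, $y(\mu)$ is analytic, and $\psi=1+y_1$ satisfies $\psi'=\frac12[(\nabla^2f_0)^{-1}]_{11}>0$. So Assumption 1 holds on $(0,\infty)$.

Near $\tau=0$, the function $\mu^{1/3}=\tau+O(\tau^3)$ is analytic and invertible. Also,

$$
\psi-1-\frac\mu4=\frac{\tau^5(2-\tau^2)}{32(1+\tau^2)^2}.
$$

Thus $\psi$ is a convergent power series in $\mu^{1/3}$, of the form

$$
\psi(\mu)=1+\frac\mu4+\frac{\mu^{5/3}}{16}+\text{higher powers}.
$$

Termwise differentiation verifies the hypotheses of Corollary 1 with $\alpha=5/3$. This gives the lower bound.

For the upper bound we may assume that $g_1\ne0$ and $\mathcal I\ne\emptyset$. As a function of $\tau$, the difference $\varphi-\psi$ is rational of degree at most $2n\cdot7+3$. It is not identically zero, since it tends to $+\infty$ as $\mu\uparrow-\lambda_1$. So it has at most $14n+3$ zeros and at most $7n+2$ upcrossings. Apply Lemmas 1 and 2. ∎

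With several constraints, degree two is enough. The idea is to choose a function $\psi$ with Loewner points and to realize it along a twisted cubic, which is an intersection of quadrics. For $z\in\mathbb R^3$, write $z_0=1+z_3$ and

$$
R_1=z_1^2-z_0z_2,\qquad R_2=z_2^2-z_1z_3,\qquad R_3=z_0z_3-z_1z_2.
$$

For $\beta\in\mathbb R^3$, define

$$
Q_\beta(z)=3z_2z_3-\beta_2(2z_0^2+z_0z_3)+(\beta_3+2\beta_2)R_1+2R_2+2(\beta_1+\beta_2)R_3.
$$

Take

$$
\beta^{(0)}=(1,1,1),\quad\beta^{(1)}=(\tfrac{11}{12},\tfrac56,\tfrac34),\quad\beta^{(2)}=(\tfrac56,\tfrac{11}{16},\tfrac9{16}),\quad\beta^{(3)}=(\tfrac34,\tfrac9{16},\tfrac{27}{64}).
$$

With $y=(z,u,w)\in\mathbb R^5$, consider

$$
\begin{aligned}\min\quad&q(x)+w/2\\ \text{s.t.}\quad&x^Tx\le u,\qquad u\le40,\\&Q_{\beta^{(j)}}(z)+\beta^{(j)}_2u\le w,\qquad j=0,1,2,3.\end{aligned}\tag{11}
$$

The constraint $u\le40$ serves only to keep the problem bounded below.

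**Theorem 6.** *All constraints of (11) are linear or convex quadratic. For every $n$ there is a nonempty open set of data $(H,c)$ for which (11) has at least $n$ strict local non-global minimizers.*

*Proof.* We first check convexity. The quadratic part of $Q_{\beta^{(0)}}$ is $2(z_1-z_2)^2+(z_1-z_3)^2$. The other three quadratic parts have matrices

$$
\frac1{24}\begin{pmatrix}58&-42&-24\\-42&48&7\\-24&7&24\end{pmatrix},\quad\frac1{96}\begin{pmatrix}186&-146&-96\\-146&192&51\\-96&51&94\end{pmatrix},\quad\frac1{128}\begin{pmatrix}198&-168&-128\\-168&256&93\\-128&93&120\end{pmatrix}.
$$

The leading principal minors of the integer matrices are $(58,\,1020,\,8102)$, $(186,\,14396,\,529598)$ and $(198,\,22464,\,788618)$. So all three are positive definite.

Next we compute $\psi$. Let $\mu=r^2$ with $3/4<r<9/10$. Put $\theta=4(1-r)$ and $\pi_j=\binom3j\theta^j(1-\theta)^{3-j}$. The $\pi_j$ are positive, they sum to one, and

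$$
\sum_{j=0}^3\pi_j\beta^{(j)}=(r,r^2,r^3)=:\beta.
$$

Since $Q_\beta$ is affine in $\beta$, it is strictly convex in $z$, and every point of $Y$ satisfies

$$
w-\mu u\ge Q_\beta(z).\tag{12}
$$

Equality holds exactly when all four constraints in the last line of (11) are active.

Let $\zeta_j=r^j/(1-r^3)$ for $j=0,\dots,3$. Then $\zeta_0=1+\zeta_3$, and $R_1=R_2=R_3=0$ at $\zeta$. If $z_0,\dots,z_3$ are treated as independent variables, the gradient of $Q_\beta$ at $\zeta$ is

$$
\frac{1}{1-r^3}\,(-4r^2,\ 0,\ 0,\ 4r^2).
$$

After the substitution $z_0=1+z_3$, the gradient therefore vanishes. So $(\zeta_1,\zeta_2,\zeta_3)$ is the unique minimizer of $Q_\beta$.

The numbers $\beta^{(j)}_2$ are distinct. At this minimizer, the four constraints are thus active exactly when

$$
u=2\zeta_0^2+\zeta_0\zeta_3=\frac{2+r^3}{(1-r^3)^2},\qquad w=3\zeta_2\zeta_3.
$$

Here $u<40$. By (12), this point is the unique minimizer of $f_0+\frac\mu2f_1=\frac12(w-\mu u)$ on $Y$. Hence Assumption 1 holds on $J=(9/16,\,81/100)$, with

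$$
\psi(\mu)=\frac{2+\mu^{3/2}}{(1-\mu^{3/2})^2}=\Psi'(\mu),\qquad\Psi(\mu)=\frac{2\mu}{1-\mu^{3/2}}.
$$

Finally we show that $J$ consists of Loewner points. On $\mathbb C\setminus(-\infty,0]$, the only singularity of $\Psi$ is a simple pole at $1$, with principal part $\frac4{3(1-\mu)}$. The function $\Psi$ tends to zero at $0$ and at infinity. For $s>0$ we have $\operatorname{Im}\Psi(-s+i0)=2s^{5/2}/(1+s^3)$. Cauchy's formula on a keyhole contour gives

$$
\Psi(\mu)=\frac4{3(1-\mu)}-\frac2\pi\int_0^\infty\frac{s^{5/2}}{1+s^3}\,\frac{ds}{\mu+s}.
$$

Differentiating,

$$
\psi(\mu)=\frac4{3(1-\mu)^2}+\frac2\pi\int_0^\infty\frac{s^{5/2}}{1+s^3}\,\frac{ds}{(\mu+s)^2}.
$$

For $\mu_0\in J$, the substitution $\xi=-1/(\mu_0+s)$ turns this into (8). The measure has an atom at $1/(1-\mu_0)$ and a positive density on $(-1/\mu_0,0)$. Corollary 2 completes the proof. ∎

The last result shows that the singular Hessian in (10) is essential.

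**Corollary 3.** *Let $k=1$, let $f_0$ be a strongly convex polynomial, and let $f_1$ be a convex polynomial. Then the number of local non-global minimizers of (TRS-C) is bounded by a constant depending only on $f_0$ and $f_1$.*

*Proof.* For $\mu\ge0$ the minimizer $y(\mu)$ exists and is unique. The function $\psi=-f_1(y(\cdot))$ is semialgebraic on $[0,\infty)$. By the implicit function theorem it extends analytically to a neighborhood of $[0,\infty)$, and for $\mu\ge0$,

$$
\psi'=\tfrac12\nabla f_1^T\big(\nabla^2f_0+\tfrac\mu2\nabla^2f_1\big)^{-1}\nabla f_1\ge0.
$$

By Lemma 1, it suffices to bound the number of zeros of $\varphi-\psi$ in $\mathcal I$ when $g_1\ne0$. These zeros are isolated, because $\varphi-\psi$ is analytic and tends to $+\infty$ as $\mu\uparrow-\lambda_1$.

No $\mu_0\ge0$ is a Loewner point. Otherwise (8) would hold on $[\mu_0,\mu_0+1/\xi_+)$ by analytic continuation, and $\psi$ would be unbounded on this bounded interval. Theorem 2 and compactness therefore give a uniform bound on the number of zeros in $\mathcal I\cap[0,M]$, for each fixed $M$.

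If $\psi\le0$ throughout, there are no zeros. Otherwise choose $M$ so that, on $(M,\infty)$, we have $\psi>0$ and the semialgebraic function $\psi\psi''-(\psi')^2$ has constant sign. A positive sign would make $\ln\psi$ nondecreasing and strictly convex. Then $\psi$ would grow at least exponentially, which is impossible for a semialgebraic function. So $\psi$ is log-concave on $(M,\infty)$. By (3), $\ln\varphi-\ln\psi$ is strictly convex on $\mathcal I\cap(M,\infty)$ and has at most two zeros there. ∎

For example, adding $\epsilon\|y\|^2$ to the objective of (10) restores a dimension-free bound for each $\epsilon>0$.

## 6. Conclusion

The number of local non-global minimizers of (TRS-C) is not controlled by the convex part alone. For the power penalty of (TRS) we determined the maximum number and the largest growth order for all $n\ge1$ and $p>2$. Both depend on $n$ exactly when $3<p<4$. At least $n$ local non-global minimizers also occur for a fixed convex quartic and for a fixed set of convex quadratic constraints.

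Our constructions place most of the minimizers close together, and we make no claim about their depth or about the computational cost of finding them. Two questions remain. Does every semialgebraic convex part give a maximum number of strict local non-global minimizers that is either bounded or of order $n$? How few convex quadratic constraints suffice for unbounded growth?
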